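# A Short Proof of the Dominance of Connection Formulations for a Survivable Network Design Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leitner, Raidl and Pferschy compared four linear relaxations of the $b_{\max}$-survivable network design problem, under the assumption that the root is not a potential branch node. Their directed connection formulation strictly dominates the undirected one, which in turn strictly dominates a multi-commodity flow and a cut formulation. We give a short, self-contained proof of this result, after making three conventions on the models explicit. A single averaging argument covers flows and cuts together. All three separations, which concern the prize-collecting variant as in the original, are obtained on one triangle by counting edges.

**Keywords:** Network Design, Mixed Integer Programming, Column Generation, Polyhedral Comparison

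## 1 Introduction

When a fiber optic network is extended, some customers need only a path to the existing infrastructure, while others must remain connected after a failure. The $b_{\max}$-Survivable Network Design Problem ($b_{\max}$-SNDP) lowers the cost of the second requirement by tolerating an unprotected final stretch of bounded length. Exact algorithms for it depend on tight linear programming (LP) bounds.

The main theoretical result of Leitner, Raidl and Pferschy [7, Theorems 3, 6 and 7] ranks four such relaxations. Their proof uses four lemmas and two instances, and it treats the flow and the cut formulation separately. We reprove the ranking in the setting of [7], with the conventions stated in Sections 2, 4 and 6. Two observations shorten the argument.

- The flow and cut constraints of one customer can be collected in a single linear system. It suffices to check this system for one connection. Connections are then combined by averaging, and customers by taking a maximum.
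- A triangle with one customer of each type separates all the models in question. Two counting inequalities certify this, so no linear program has to be solved.

Section 2 defines the problem and Section 3 discusses earlier work. Sections 4 and 5 recall the connection formulations. Section 6 states the flow and cut formulations and contains the whole proof, and Section 7 concludes.

## 2 Problem Definition

An instance consists of a simple connected graph $G=(V,E)$ with a root $r$, edge costs $c_e\ge0$ and edge lengths $l_e\ge0$. The customers form a set $C\subseteq V\setminus\{r\}$, partitioned into type-1 customers $C_1$ and type-2 customers $C_2$. Each customer $k$ has a prize $p_k\ge 0$, and each $k\in C_2$ has a bound $b_{\max}(k)\ge0$.

For $k\in C_2$, the set $\mathcal B(k)$ of *potential branch nodes* consists of the nodes joined to $k$ by a path of length at most $b_{\max}(k)$. As in [7, Section 2], we assume $r\notin\mathcal B(k)$.

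A *connection* of a customer $k$ is an edge set of the following kind.

- For $k\in C_1$, it is an $r$–$k$ path.
- For $k\in C_2$, it is the union of a cycle through $r$ and a node $j\in\mathcal B(k)$ with a $j$–$k$ path of length at most $b_{\max}(k)$. This path is the *branch line*. It may be trivial.

Cycles, directed or not, are simple and have at least three edges. Thus a redundant connection cannot go out and back along one edge, in agreement with Section 2 and constraint (28) of [7].

All models have variables $x\in[0,1]^E$ for installed edges and $y\in[0,1]^C$ for served customers, and they minimize
$$\sum_{e\in E}c_ex_e+\sum_{k\in C}p_k(1-y_k).$$
This is the prize-collecting (SST) variant. The operative planning (OPT) variant fixes $y=\mathbf 1$.

Let $A$ contain both orientations of every edge. We write $x_{uv}=x_{vu}$ for the variable of the edge $uv$, and $\delta^-(W)$ and $\delta^+(W)$ for the arcs entering and leaving a node set $W$. The incidence vector of a set $F$ is $\chi^F$, and $w(F)=\sum_{e\in F}w_e$.

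## 3 Related Work

The flow and cut formulations are due to Wagner et al. [10, 9]. The connection formulations were developed by Leitner, Raidl and Pferschy [8, 7] and by Leitner and Raidl [6], where the strength of the directed version is already addressed. The directed version builds on the orientation theorem of Chimani, Kandyba and Mutzel [1], which is not needed for comparing relaxations. The proof in [7] is the closest earlier work, and we know of no later one.

The ideas we use have clear precedents. Averaging the integer solutions of a subproblem is the standard argument for the strength of Dantzig–Wolfe and Lagrangian bounds [3, 4]. It underlies Lemmas 2 and 5 of [7], and Gudapati, Malaguti and Monaci [5, Observation 2] use it for a related path formulation. Serving half a type-2 customer along a single path is the idea of Lemmas 1 and 4 of [7]. Sharing half-installed edges between customers of both types is the idea of Theorem 7 of [7], whose instance has three customers. The half-integral triangle is also a folklore example for Steiner trees, where the advantage of directed formulations is classical [2].

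Our contribution is the shorter argument: one system for flows and cuts, one instance for all separations, and an explicit treatment of the node variables that customers share in the cut formulation. No result of the cited works is used in the proof.

## 4 The Undirected Connection Formulation

Let $\mathcal F_k$ be the set of connections of $k$. The relaxation (Col) has variables $f^k_P\ge0$ for $k\in C$ and $P\in\mathcal F_k$, and constraints
$$\sum_{P\in\mathcal F_k}f^k_P\ge y_k,\qquad \sum_{P\in\mathcal F_k:\,e\in P}f^k_P\le x_e\qquad(k\in C,\ e\in E).\tag{1}$$

The bound $x\le\mathbf 1$ is left out of the relaxation of (Col) in [7]. A comparison of polyhedra must treat this bound alike in all models, so we impose it throughout. Remark 5 covers the opposite choice.

## 5 The Directed Connection Formulation

A *directed connection* is defined like a connection, but with the cycle directed and the path or branch line directed towards $k$. Let $\mathcal H_k$ be the set of directed connections of $k$. The relaxation (dCol) has variables $h^k_P\ge 0$ and $a\in\mathbb R^A_{\ge0}$, and constraints
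$$\sum_{P\in\mathcal H_k}h^k_P\ge y_k,\qquad \sum_{P\in\mathcal H_k:\,(u,v)\in P}h^k_P\le a_{uv},\qquad x_{uv}=a_{uv}+a_{vu}\le1\tag{2}$$
for all $k\in C$ and $(u,v)\in A$. The equation defining $x$ is the projection used in [7].

## 6 Polyhedral Comparison

We first state the relaxations of the two older models. They are (47)–(65) and (66)–(82) of [7], with missing variables set to zero so that similar constraints can be merged. All variables lie in $[0,1]$.

The flow formulation (MCF) has arc vectors $m^k$ for $k\in C$ and $n^k,q^k$ for $k\in C_2$. They vanish on arcs entering $r$ or leaving $k$, and $q^k$ also vanishes on arcs with an end outside $\mathcal B(k)$.[^1] Constraint (3) is imposed for $k\in C$ and (4)–(8) for $k\in C_2$, with $(u,v)$ ranging over $A$:

$$m^k\text{ is an $r$–$k$ flow of value }y_k,\qquad m^k_{uv}+m^k_{vu}\le x_{uv},\tag{3}$$
$$n^k\text{ is an $r$–$k$ flow of value }y_k,\qquad n^k_{uv}+n^k_{vu}\le x_{uv},\tag{4}$$
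$$m^k_{uv}+n^k_{vu}\le x_{uv},\qquad m^k_{uv}+n^k_{uv}-q^k_{uv}\le x_{uv},\tag{5}$$
$$q^k\le m^k,\qquad q^k\le n^k,\tag{6}$$
$$(m^k+n^k-q^k)(\delta^+(v))\le1\qquad(v\ne r,k),\tag{7}$$
$$\sum_{(u,v)\in A}l_{uv}\,q^k_{uv}\le b_{\max}(k).\tag{8}$$

[^1]: We admit every arc leaving $r$. In [7] these arcs must end in $k$ or in a Steiner node, and we count the other customers as Steiner nodes for commodity $k$, as [7] does for the remaining arcs. Without this reading, the model could not serve $k$ on a path $r,k',k$ through another customer $k'$.

The cut formulation (Cut) has an arc vector $a$ that vanishes on arcs entering $r$, and a node vector $z$. For each $k\in C_2$ it has a vector $q^k$ as above and a node vector $b^k$ that vanishes outside $\mathcal B(k)$. Its constraints are (8) and the following, where $W$ ranges over the subsets of $V\setminus\{r\}$:

$$a(\delta^-(W))\ge y_k\qquad(k\in C\cap W),\tag{9}$$
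$$a(\delta^-(W))\ge2z_j\qquad(j\in W),\tag{10}$$
$$a(\delta^-(W)\setminus\delta^+(v))\ge z_j\qquad(j\in W,\ v\notin W\cup\{r\}),\tag{11}$$
$$b^k(V)=y_k\qquad(k\in C_2),\tag{12}$$
$$q^k(\delta^-(W))\ge b^k_j\qquad(k\in C_2,\ j\in\mathcal B(k),\ k\in W\subseteq\mathcal B(k)\setminus\{j\}),\tag{13}$$
$$q^k\le a\qquad(k\in C_2),\tag{14}$$
$$b^k\le z\quad(k\in C_2),\qquad a_{uv}\le x_{uv}\quad((u,v)\in A).\tag{15}$$

Let $\mathcal Q_{\rm dcol}$, $\mathcal Q_{\rm col}$, $\mathcal Q_{\rm mcf}$ and $\mathcal Q_{\rm cut}$ be the projections of the four relaxations onto the variables $(x,y)$.

The *triangle instance* is the complete graph on $\{r,s,t\}$ with unit lengths, $C_1=\{s\}$, $C_2=\{t\}$ and $b_{\max}(t)=0$. The only connection of $t$ is the whole triangle.

**Lemma 1** *For the triangle instance, $\mathcal Q_{\rm col}\not\subseteq\mathcal Q_{\rm dcol}$ and $\mathcal Q_{\rm mcf}\cap\mathcal Q_{\rm cut}\not\subseteq\mathcal Q_{\rm col}$.*

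**Proof** Every directed connection of $s$ enters $s$, and every directed connection of $t$ enters both $t$ and $r$. Adding the $a$-values entering the three nodes and using (2) gives
$$x(E)\ge y_s+2y_t\qquad\text{on }\mathcal Q_{\rm dcol}.\tag{16}$$
In (Col), give weight $\frac12$ to each of the two $r$–$s$ paths and to the connection of $t$. Each edge lies in exactly one connection of each customer. Hence $x\equiv\frac12$, $y_s=1$, $y_t=\frac12$ is a point of $\mathcal Q_{\rm col}$, and it violates (16).

The connection of $t$ contains all three edges, so (1) gives
$$x(E)\ge3y_t\qquad\text{on }\mathcal Q_{\rm col}.\tag{17}$$
Now set
$$x_{rt}=a_{rt}=1,\qquad y_t=m^t_{rt}=n^t_{rt}=z_t=b^t_t=\tfrac12,$$
and set all other variables to zero. The two half-unit flows fit on the edge $rt$. The arc $(r,t)$ enters every set $W$ containing $t$, and it is never removed in (11). So (3)–(15) hold, while (17) fails. ∎

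For the inclusions we define one linear system $S_k$ per customer $k$. If $k\in C_1$, it consists of (3) and (9) for this customer. If $k\in C_2$, it consists of (3)–(14) for this customer. In both cases we write $x_{uv}$ in place of $a_{uv}$ and $b^k$ in place of $z$, and we keep the bounds and the vanishing conditions on $m^k,n^k,q^k,b^k$.

The unknowns of $S_k$ are $x$, $y_k$ and the customer's own variables, which we collect in a vector $w$. The zero vector solves $S_k$. Since $x$ occurs only as a capacity, increasing $x$ preserves solutions.

**Lemma 2** *For every $k\in C$ and $P\in\mathcal F_k$, the system $S_k$ has a solution $(\chi^P,1,w_P)$.*

**Proof** If $k\in C_1$, let $m^k$ be the incidence vector of $P$ directed from $r$ to $k$. Then (3) and (9) hold.

Let $k\in C_2$. All nodes of the branch line belong to $\mathcal B(k)$, so none of them is $r$. Let $j$ be the last node of the branch line that lies on the cycle, and let $L$ be the part of the branch line from $j$ to $k$. Split the cycle into two $r$–$j$ paths $R_1$ and $R_2$. Direct $R_1$ and $R_2$ towards $j$ and $L$ towards $k$, and put
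$$m^k=\chi^{R_1\cup L},\qquad n^k=\chi^{R_2\cup L},\qquad q^k=\chi^L,\qquad b^k=\chi^{\{j\}}.$$

Then $m^k$ and $n^k$ describe $r$–$k$ paths, and $m^k+n^k-q^k$ is the incidence vector of $D=R_1\cup R_2\cup L$. The arc set $D$ uses only edges of $P$, each in one direction. It neither enters $r$ nor leaves $k$, and it leaves each node other than $r$ at most once. Moreover, $L$ stays in $\mathcal B(k)$ and has length at most $b_{\max}(k)$. This gives the vanishing conditions, (3)–(8), (12) and (14).

The path $R_1\cup L$ gives (9). Constraints (10), (11) and (13) have a nonzero right-hand side only for the chosen node $j$. They hold, respectively, because $R_1$ and $R_2$ share no edge, because one of them avoids any given $v\ne r,j$, and because $L$ leads from $j$ to $k$. ∎

**Theorem 3** *For every instance as defined in Section 2,*
$$\mathcal Q_{\rm dcol}\subseteq\mathcal Q_{\rm col}\subseteq\mathcal Q_{\rm mcf}\cap\mathcal Q_{\rm cut},$$
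*and both inclusions are strict for the triangle instance. Hence* (dCol) *strictly dominates* (Col)*, and* (Col) *strictly dominates both* (MCF) *and* (Cut)*.*

**Proof** Given a solution of (2), move the weight of each directed connection to its underlying connection. Each customer then loads an edge $uv$ by at most $a_{uv}+a_{vu}=x_{uv}$, so (1) holds. This is the first inclusion.

Next let $(x,y,f)$ satisfy (1). Scale each $f^k$ down so that $\sum_Pf^k_P=y_k\le1$. The vector
$$\sum_{P\in\mathcal F_k}f^k_P\,(\chi^P,1,w_P)$$
is a convex combination of zero and the solutions from Lemma 2, so it solves $S_k$. Its second component is $y_k$. Its first component is at most $x$ by (1), and we raise it to $x$.

We now have solutions of all systems $S_k$ with the same $x$, and these solve (MCF). For (Cut), put $a_{uv}=x_{uv}$ on the arcs not entering $r$, and
$$z_j=\max_{k\in C_2}b^k_j,$$
with $z=0$ if $C_2$ is empty. Then (15) holds. Constraints (10) and (11) for a node $j$ occur in the system of a customer attaining this maximum. Every other constraint occurs in the system of its own customer. This proves the second inclusion, and Lemma 1 gives strictness. ∎

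**Remark 4** The inclusions order the LP bounds of every instance. This also holds in the OPT variant, as one sees by intersecting with $y=\mathbf 1$. In the SST variant, the triangle with unit costs separates the bounds themselves:

- For prizes $(p_s,p_t)=(1,2)$, inequality (16) shows that (dCol) has value at least $3$. The first point of Lemma 1 has value $\frac52$ in (Col).
- For prizes $(p_s,p_t)=(0,3)$, inequality (17) shows that (Col) has value at least $3$. The second point has value $\frac52$ in (MCF) and in (Cut).

**Remark 5** Theorem 3 remains true if the bound $x\le\mathbf 1$ is dropped from (Col), (MCF) and (Cut). After the scaling step, (1) still holds with $\min\{x_e,1\}$ in place of $x_e$. Apply the proof to this truncated vector and raise $x$ again at the end. Lemma 1 is unaffected.

## 7 Conclusions and Future Work

The ranking of [7] follows from checking one connection, averaging over the connections of each customer, and counting edges on a triangle. The proof also limits what can be gained by strengthening the older models customer by customer. Any linear inequality may be added to $S_k$ without affecting the inclusion, provided it holds at zero and at the solutions of Lemma 2 and is preserved when $x$ grows.

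As in [7], strictness was proved for the SST polyhedra, and it asserts the existence of a separating instance. A natural next step is to characterize the instances on which two of the relaxations coincide, particularly in the OPT variant.

## References

[1] M. Chimani, M. Kandyba, and P. Mutzel. A new ILP formulation for 2-root-connected prize-collecting Steiner networks. In *ESA 2007*, volume 4698 of *LNCS*, pages 681–692. Springer, 2007.

[2] S. Chopra and M. R. Rao. The Steiner tree problem I: Formulations, compositions and extension of facets. *Mathematical Programming*, 64:209–229, 1994.

[3] G. B. Dantzig and P. Wolfe. Decomposition principle for linear programs. *Operations Research*, 8(1):101–111, 1960.

[4] A. M. Geoffrion. Lagrangean relaxation for integer programming. *Mathematical Programming Study*, 2:82–114, 1974.

[5] N. V. C. Gudapati, E. Malaguti, and M. Monaci. Network design with service requirements: Scaling-up the size of solvable problems. arXiv:2107.01101, 2021.

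[6] M. Leitner and G. R. Raidl. Strong lower bounds for a survivable network design problem. *Electronic Notes in Discrete Mathematics*, 36:295–302, 2010.

[7] M. Leitner, G. R. Raidl, and U. Pferschy. Branch-and-price for a survivable network design problem. Technical Report TR-186-1-10-02, Technische Universität Wien, 2010.

[8] M. Leitner, G. R. Raidl, and U. Pferschy. Accelerating column generation for a survivable network design problem. In *Proceedings of the International Network Optimization Conference 2009*, 2009.

[9] D. Wagner, U. Pferschy, P. Mutzel, G. R. Raidl, and P. Bachhiesl. A directed cut model for the design of the last mile in real-world fiber optic networks. In *Proceedings of the International Network Optimization Conference 2007*, pages 103/1–6, 2007.

[10] D. Wagner, G. R. Raidl, U. Pferschy, P. Mutzel, and P. Bachhiesl. A multi-commodity flow approach for the design of the last mile in real-world fiber optic networks. In *Operations Research Proceedings 2006*, pages 197–202. Springer, 2007.
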